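\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ud}{u^\dagger}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{Exact convergence rates for image registration with polyconvex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

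\begin{document}
\maketitle

\begin{abstract}
We determine the order of convergence of Tikhonov regularization for planar image registration with a polyconvex regularization functional. The images are periodic Morse functions, the deformation may be large, and no source condition is assumed. Every exact matching of least energy is continuously differentiable, with power singularities at the critical points of the image whose strength $\mu\in(0,1]$ is given by an eigenvalue problem on the circle. Under a generic nondegeneracy condition, the source condition of Kirisits and Scherzer holds automatically for an $L^q$ data term with $q\mu>2$. If $q\mu<2$ and $\mu<1$, it fails for generic images, and the exact order in the Bregman distance is $(2+2\mu)/(2+\mu+2/q)$. For least squares matching with an isotropic energy, the second case is the generic one even for arbitrarily small deformations, and $2/3$ is the best order valid for all images.
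\end{abstract}

\section{Introduction}
Image registration asks for a deformation $u$ that carries a reference image $I_2$ into a target image $I_1$,
\begin{equation}\label{eq:ip}
	K(u):=I_2\circ u=I_1 .
\end{equation}
This is one scalar equation for a vector field, and only a noisy target $I_1^\delta$ with $\|I_1^\delta-I_1\|_{L^q}\le\delta$ is available. One therefore computes a minimizer $u_\alpha^\delta$ of
\begin{equation}\label{eq:tik}
	\cT_\alpha(u;I_1^\delta)=\|K(u)-I_1^\delta\|_{L^q}^q+\alpha\cR(u).
\end{equation}
Polyconvex elastic energies \cite{Bal77} are a common choice for $\cR$, see \cite{BalHor24,BurModRut13,DroRum04}. For such functionals and suitable $\alpha=\alpha(\delta)$, the minimizers converge along subsequences to an $\cR$-minimizing solution $\ud$ of \eqref{eq:ip} as $\delta\to0$ \cite{KirSch17}. The subject of this paper is the speed of that convergence.

Kirisits and Scherzer \cite{KirSch17}, building on \cite{Gra10,HofKalPoeSch07}, introduced a Bregman distance adapted to polyconvex integrands. They showed that it is of order $\delta$ if $\ud$ satisfies a source condition in the form of a variational inequality. In \cite{KirSch18} they related this inequality to a range condition combined with a restriction on the nonlinearity. Whether registration problems satisfy these hypotheses was left open, apart from the case where an exact solution also minimizes $\cR$ without constraint, as a rigid motion can. We know of no quantitative rate for polyconvex registration beyond that case which does not assume such a hypothesis. General existence results for variational source conditions \cite{Fle18} give no explicit rate. In other inverse problems, source conditions have been derived from assumed smoothness of the unknown \cite{HohWei15}. Here smoothness cannot be assumed. The map $\ud$ is selected by $\cR$ from an infinite-dimensional set of exact solutions, and its regularity has to be proved.

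We carry this out for periodic planar Morse images. It turns out that $\ud$ is smooth except at the critical points of $I_1$. There $\nabla\ud$ is H\"older continuous with every exponent below a number $\mu\in(0,1]$, which comes from an ordinary differential equation on the circle (Theorem \ref{thm:reg}). Suppose that $\ud$ is nondegenerate, that is, unique with positive second variation. This holds for all small deformations, and for any given pair of images it holds for an open dense set of quadratic prior terms in $\cR$. Then we prove the following (Theorems \ref{thm:main} and \ref{thm:generic}).
\begin{itemize}
	\item If $q\mu>2$, the source condition of \cite{KirSch17} holds and the rate is linear.
	\item If $q\mu\le2$ and $\mu<1$, the source condition fails for generic images. When $q\mu<2$, the Bregman distance and the squared $H^1$ error then have the exact order
	\begin{equation}\label{eq:theta}
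		\delta^\theta,\qquad \theta=\frac{2+2\mu}{2+\mu+2/q}<1,
	\end{equation}
	times a power of $|\log\delta|$ in resonant cases. No choice of $\alpha$ does better, even one made with knowledge of $\ud$.
\end{itemize}
For isotropic energies and small deformations, every saddle point of the image forces $\mu<1$ (Corollary \ref{cor:iso}). Thus for $q=2$ the linear rate of the rigid case is destroyed by a generic, arbitrarily small, smooth deformation.

The regularity proof starts from the fact that an exact solution in the plane has one scalar degree of freedom, on which a polyconvex energy is elliptic. A reduction of this kind is used for shear maps in \cite{BevKae16}. The main difficulty is that it degenerates at critical points, where the scalar unknown is not even bounded a priori. A linear analogue of our constrained problem is analysed in \cite{AleReu24} under the assumption that there are no critical points.

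\paragraph{Outline.} Section \ref{sec:prelim} fixes the setting and collects the tools on Bregman distances and elliptic equations. Section \ref{sec:reg} describes the $\cR$-minimizing solutions. Section \ref{sec:rates} contains the upper and lower bounds on the rate. Section \ref{sec:generic} shows that their hypotheses are generic and treats isotropic energies, including those that blow up as the Jacobian tends to zero.

\section{Preliminaries}\label{sec:prelim}

\subsection{Variational regularization of the registration problem}
Let $\Omega=\R^2/\mathbb{Z}^2$ and $U=\id+W^{1,p}(\Omega,\R^2)$. Each $u\in U$ induces a map $\Omega\to\Omega$ of degree one. We write $\|\cdot\|_s$ for the $L^s$ norm, $J$ for the rotation by $\pi/2$, and $a\sim b$ if $a/b$ lies between positive constants. The regularization functional is
$$
	\cR(u)=\int_\Omega f(\nabla u)+\frac\varepsilon2|u-u_0|^2\,dx .
$$
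The following hypotheses are in force throughout.

\begin{ass}\label{ass}
\begin{enumerate}
	\item $p\ge4$ and $1<q<\infty$.
	\item $f(A)=c_0|A|^p+f_1(A)+f_2(\det A)\ge0$, where $c_0>0$, the functions $f_1,f_2$ are smooth and convex, and $|D^2f(A)|\le C(1+|A|)^{p-2}$.
	\item $\varepsilon\ge0$ and $u_0\in U$ is smooth. If $\varepsilon=0$, deformations that differ by an element of $\mathbb{Z}^2$ are identified.
	\item $I_2\in C^\infty(\Omega)$ has nondegenerate critical points $\bar y_j$ with distinct critical values.
	\item $I_1=I_2\circ\psi$ for a smooth diffeomorphism $\psi\in U$.
\end{enumerate}
\end{ass}

An example is $f(A)=|A|^p/p+(\det A)^2/2$, one of the integrands proposed in \cite{KirSch17}. Item 4 holds for an open dense set of smooth images. We put $\bar x_j=\psi^{-1}(\bar y_j)$ and $\res(u)=K(u)-I_1$. Note that $\psi$ is an exact solution, but in general not an $\cR$-minimizing one.

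\begin{lem}\label{lem:basic}
Minimizers of \eqref{eq:tik} and $\cR$-minimizing solutions exist. If the $\cR$-minimizing solution $\ud$ is unique, $\|\res(u_n)\|_q\to0$ and $\limsup\cR(u_n)\le\cR(\ud)$, then $u_n\to\ud$ uniformly. For fixed data, the data term of a minimizer of \eqref{eq:tik} is nondecreasing in $\alpha$, and its energy $\cR$ is nonincreasing.
\end{lem}
\begin{proof}
We have $f\ge c|A|^p-C$, the functional $\cR$ is weakly lower semicontinuous \cite[Theorem 8.16]{Dac08}, and $W^{1,p}$ embeds compactly in $C^0$. The first two claims follow by the direct method, as in \cite{KirSch17}. The last follows by testing the minimizers for two values of $\alpha$ against each other.
\end{proof}

\subsection{Bregman distances}
Convexity of $f_1$ and $f_2$ and the uniform convexity of $|A|^p$ give
\begin{equation}\label{eq:poly}
	f(A+H)\ge f(A)+Df(A)\cdot H+f_2'(\det A)\det H+c\big(|A|^{p-2}|H|^2+|H|^p\big).
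\end{equation}
In particular,
\begin{equation}\label{eq:LH}
	D^2f(A)[z\otimes\xi,z\otimes\xi]\ge c|A|^{p-2}|z|^2|\xi|^2 .
\end{equation}
Let $\ud\in C^1$ have a nowhere vanishing gradient. Put $h=u-\ud$ and $P=f_2'(\det\nabla\ud)$. The $W_{\mathrm{poly}}$-subgradient $w$ of $\cR$ at $\ud$ constructed in \cite{KirSch17}, and its Bregman distance, satisfy
\begin{equation}\label{eq:D}
\begin{aligned}
	w(u)-w(\ud)&=\cR'(\ud)h+\int_\Omega P\det\nabla h\,dx,\\
	D(u)&=\cR(u)-\cR(\ud)-w(u)+w(\ud).
\end{aligned}
\end{equation}
With $E(h)=\|h\|_{H^1}^2+\|\nabla h\|_p^p$, inequality \eqref{eq:poly} and the bound on $D^2f$ yield
\begin{equation}\label{eq:DE}
	c\big(\|\nabla h\|_2^2+\|\nabla h\|_p^p\big)+\frac\varepsilon2\|h\|_2^2\le D(u)\le CE(h).
\end{equation}
The \emph{source condition} of \cite{KirSch17} requires $\beta_1\in[0,1)$ and $\beta_2,\bar\alpha,\bar\eta>0$ such that
\begin{equation}\label{eq:sc}
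	w(\ud)-w(u)\le\beta_1D(u)+\beta_2\|\res(u)\|_q
\end{equation}
whenever $\cT_{\bar\alpha}(u;I_1)\le\bar\alpha(\cR(\ud)+\bar\eta)$.

\subsection{Elliptic equations}
\begin{lem}\label{lem:scalar}
Let $\ell(x,\varphi,\xi)=f(\hat A(x,\varphi)+X(x,\varphi)\otimes\xi)+\ell_0(x,\varphi)$ with smooth $\hat A,X,\ell_0$ and $|\hat A^\top JX|\ge c>0$. Every bounded scalar weak solution $\varphi\in W^{1,p}$ of the Euler--Lagrange equation of $\ell$ is smooth, with interior estimates in terms of $\sup|\varphi|$ and the data. The $C^{2,\sigma}$ estimate depends on $\ell_0$ only through $\|\partial_\varphi\ell_0\|_{C^1}$.
\end{lem}
\begin{proof}
Since $(\hat A+X\otimes\xi)^\top JX=\hat A^\top JX$, we have $|\hat A+X\otimes\xi|\sim1+|\xi|$. Hence $\ell$ is smooth and has natural growth of order $p$. By \eqref{eq:LH}, the eigenvalues of $\partial^2_\xi\ell$ are comparable to $(1+|\xi|)^{p-2}$. The interior $C^{1,\sigma}$ estimate for bounded solutions \cite[Chapter 4]{LadUra68} and Schauder theory \cite{GilTru01} apply.
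\end{proof}

Let $(r,\vartheta)$ be polar coordinates and $B_\rho=\{r<\rho\}$. We write $\partial=(r\partial_r,\partial_\vartheta)$. The notation $\varphi=O^*(N(r))$ means that $\partial^i\varphi=O(N(r))$ as $r\to0$ for every $i\ge0$.

A \emph{power sum} is a finite sum of terms $r^\lambda(\log r)^l\Phi_{\lambda l}(\vartheta)$ with $\lambda\in\mathbb{C}$, integers $l\ge0$ and smooth $\Phi_{\lambda l}$. It has \emph{order} $\gamma$ if $\operatorname{Re}\lambda=\gamma$ in every term. If $\Phi\ne0$ has order $\gamma$ and $m$ is its highest power of the logarithm, then
\begin{equation}\label{eq:size}
	\Phi=O^*(r^\gamma|\log r|^m),\qquad \int_{B_{2\rho}\setminus B_\rho}|\Phi|^2\,dx\sim\rho^{2+2\gamma}|\log\rho|^{2m}\quad(\rho\to0).
\end{equation}
This follows by rescaling, because the nonzero functions $r^\lambda\Phi_{\lambda m}$ are linearly independent on $B_2\setminus B_1$.

Consider $L=\Div(a\nabla\,\cdot)$, where the symmetric matrix $a(x)$ is homogeneous of degree two, and smooth and positive definite for $x\ne0$. In the variables $(\log r,\vartheta)$ this is an elliptic operator on a cylinder whose coefficients depend only on $\vartheta$. We call $\lambda\in\mathbb{C}$ an \emph{exponent} of $L$ if $L(r^\lambda\Phi(\vartheta))=0$ for some $\Phi\ne0$. Put
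$$
	\|\varphi\|_{n,\tau}^2=\sum_{i\le n}\int_0^\infty\!\!\int_0^{2\pi}r^{-2\tau}|\partial^i\varphi|^2\,d\vartheta\,\frac{dr}r .
$$

\begin{lem}\label{lem:kon}
Every vertical strip of finite width contains only finitely many exponents. Moreover, the following hold.
\begin{enumerate}
	\item If no exponent has real part $\tau$, then $\|\varphi\|_{2,\tau}\le C\|L\varphi\|_{0,\tau}$ whenever the left side is finite.
	\item If $\varphi=O^*(r^\sigma)$, $L\varphi=O^*(r^\tau)$ and $\sigma<\nu<\tau$, then $\varphi=\Phi+O^*(r^\nu)$. Here $\Phi$ is a power sum with $L\Phi=0$ that involves only exponents with $\sigma\le\operatorname{Re}\lambda\le\nu$.
	\item If $\lambda$ is an exponent, so is $-2-\lambda$. Any neighbourhood of $\lambda$ still contains an exponent after a sufficiently small smooth change of $a$.
\end{enumerate}
\end{lem}
\begin{proof}
Finiteness and items 1 and 2 are Kondrat'ev's theorems \cite{Kon67}, see also \cite[Chapter 5]{KozMazRos97}. The pointwise form of item 2 follows from the weighted Sobolev form by embedding. For item 3, write $L(r^\lambda\Phi)=r^\lambda L_\lambda\Phi$. The operator $L_\lambda$ on the circle has index zero, and its transpose is $L_{-2-\lambda}$ because $L$ is formally symmetric. Finally, the exponents are the zeros of the entire function $\det(\mathcal M_\lambda-1)$, where $\mathcal M_\lambda$ is the monodromy matrix of $L_\lambda$. They persist by Hurwitz's theorem.
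\end{proof}

\begin{lem}\label{lem:liouville}
Let $\sC=D^2f(A)$ with $A\ne0$, and let $k$ be a vector-valued power sum of noninteger order $\gamma>-2$. If $\Div(\sC\nabla k)=0$ for $x\ne0$, then $k=0$.
\end{lem}
\begin{proof}
The system is elliptic by \eqref{eq:LH}, and $k$ is locally integrable. The distribution $\Div(\sC\nabla k)$ is supported at the origin. So $k$ is a smooth field plus a finite combination of derivatives of the fundamental solution. Up to a remainder of arbitrarily high order it is therefore a sum of power sums of integer orders. By \eqref{eq:size} this forces $k=0$.
\end{proof}

\section{Minimizing solutions of the registration problem}\label{sec:reg}
No uniqueness or smallness is assumed in this section. When working near $\bar x_j$ we take it as the origin. By the Morse lemma there is an orientation-preserving chart $Y$ with $Y(0)=\bar y_j$ and $I_2(Y(z))=I_2(\bar y_j)+\Theta(z)$. We have $\Theta=\pm|z|^2$ at an extremum and $\Theta=z_1z_2$ at a saddle. Let $G=J$ in the first case and $G=\operatorname{diag}(1,-1)$ in the second. The matrices $e^{tG}$ preserve $\Theta$ and have determinant one.

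\begin{lem}\label{lem:structure}
Let $u\in U$ solve \eqref{eq:ip}. Then $u^{-1}(\bar y_j)=\{\bar x_j\}$. In a punctured neighbourhood of $\bar x_j$,
\begin{equation}\label{eq:param}
	u=Y(e^{\phi G}Z),\qquad Z=\pm Y^{-1}\circ\psi,
\end{equation}
with a scalar function $\phi\in W^{1,p}_{\mathrm{loc}}$.
\end{lem}
\begin{proof}
Let $u(x)=\bar y_j$. Since $p\ge4$, Morrey's inequality gives $|u(x')-\bar y_j|=o(|x'-x|^{1/2})$. Hence $I_1(x')-I_1(x)=o(|x'-x|)$. So $x$ is a critical point of $I_1$, and $x=\bar x_j$ because the critical values are distinct. As $u$ has degree one, it does attain $\bar y_j$, and $v=Y^{-1}\circ u$ has winding number one around the origin. Also $\Theta(v)=\Theta(Z)$.

At an extremum, the complex quotient $v/Z$ has modulus one and winding number zero. It therefore equals $e^{i\phi}$.

At a saddle, regard $v$ as a function of $Z$. It sends each half-axis into a half-axis and each open quadrant into an open quadrant. Across a quadrant its argument changes by $0$ or $\pm\pi/2$. The total change is $2\pi$, so all four changes equal $\pi/2$. As the sign of $\Theta$ is preserved, one choice of the sign of $Z$ makes $v$ preserve every half-axis and quadrant. The positive quotients $v_1/Z_1$, defined for $Z_1\ne0$, and $Z_2/v_2$, defined for $Z_2\ne0$, agree where both exist. They define $e^\phi$.
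\end{proof}

Finite energy does not prevent $\phi$ from being unbounded at the origin. The next lemma shows that minimality does.

\begin{lem}\label{lem:max}
If $u$ is an $\cR$-minimizing solution, then for small $\rho$
\begin{equation}\label{eq:max}
	\min_{\partial B_\rho}\phi-C\rho^{2/p}\le\phi\le\max_{\partial B_\rho}\phi+C\rho^{2/p}\quad\text{in }B_\rho\setminus\{0\}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: truncation.} Let $t\ge\max_{\partial B_\rho}\phi$ and $S=\{0<r<\rho,\ \phi>t\}$. Put $u^t=Y(e^{tG}Z)$ and $A^t=\nabla u^t(0)$, and let $M\ge1$ be the operator norm of $e^{tG}$. Suppose that
\begin{equation}\label{eq:small}
	|e^{tG}Z|\le C\rho^{1/2}\quad\text{on }S.
\end{equation}
This is always true at an extremum. At a saddle it holds for all $t\ge0$ with $C$ independent of $t$, because $e^t|Z_1|\le|v_1|\le C\rho^{1/2}$ on $S$. On $S$ we then have
\begin{gather*}
	|\nabla u^t|\sim M,\qquad|\nabla u^t-A^t|\le CM\rho^{1/2},\qquad|\nabla^2u^t|\le CM^2,\\
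	|\det\nabla u^t-\det A^0|\le C\rho^{1/2}.
\end{gather*}
The last bound is free of $M$ because $\det e^{tG}=1$.

Replace $\phi$ by $\min(\phi,t)$ in $B_\rho$. The resulting map $\tilde u$ is continuous and has its gradient in $L^p$ off the origin, so it belongs to $U$. It is an exact solution. The difference $k=u-\tilde u\in W_0^{1,p}(B_\rho)$ vanishes outside $S$. We use $\cR(u)\le\cR(\tilde u)$ and \eqref{eq:poly} with $A=\nabla u^t$, $H=\nabla k$. Since $\int\det\nabla k=0$, the determinant term is at most $C\rho^{1/2}\|\nabla k\|_2^2$ in modulus and can be absorbed. Thus
$$
	W:=\int M^{p-2}|\nabla k|^2+|\nabla k|^p\le C\|k\|_1+C\Big|\int_SDf(\nabla u^t)\cdot\nabla k\Big| .
$$
Subtracting the constant $Df(A^t)$ bounds the last integral by $CM^{p-1}\rho^{1/2}\|\nabla k\|_1$. Integrating by parts bounds it by $CM^p\|k\|_1$. Moreover, $\|k\|_1\le C|S|^{1/2}\|\nabla k\|_1$ and $\|\nabla k\|_1^2\le|S|M^{2-p}W$. Together these give
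\begin{equation}\label{eq:trunc}
	\|\nabla k\|_p^p\le W\le CM^p|S|\min\{\rho,M^2|S|\}.
\end{equation}

\emph{Step 2: boundedness at a saddle.} Let $t\ge0$, so that $M=e^t$. The set $S$ lies in the strip $|Z_1|\le C/M$. Poincar\'e's inequality across the strip gives $M\|k\|_p\le C\|\nabla k\|_p$. The first component of $Y^{-1}(u)-Y^{-1}(\tilde u)$ equals $Z_1(e^\phi-M)_+$. It vanishes on $\{Z_1=0\}$, and its gradient is bounded by $C(|\nabla k|+M|k|)$. Hardy's inequality in the variable $Z_1$ therefore gives
$$
	\int_{B_\rho}(e^\phi-M)_+^p\le C\|\nabla k\|_p^p .
$$
Write $s(M)=|B_\rho\cap\{e^\phi>M\}|$ and $M_0=\max\{1,\max_{\partial B_\rho}e^\phi\}$. For $M'>M\ge M_0$ we obtain
\begin{equation}\label{eq:degiorgi}
	(M'/M-1)^p\,s(M')\le C_1s(M)\min\{\rho,M^2s(M)\},
\end{equation}
with $C_1$ independent of $\rho$.

Fix $\rho$ with $C_1\rho\le1/8$. Then $s(2M)\le s(M)/8$, so $M^2s(M)\to0$ along $M=2^nM_0$. For such an $M$ put $s_i=M^2s((2-2^{-i})M)$. By \eqref{eq:degiorgi}, $s_{i+1}\le C2^{ip}s_i^2$. If $M$ is so large that $s_0$ is sufficiently small, then $s_i\to0$, and hence $e^\phi\le2M$. Interchanging the two coordinates bounds $e^{-\phi}$.

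\emph{Step 3: conclusion.} Take $t=\max_{\partial B_\rho}\phi$ for any small $\rho$. In both cases $M$ is now bounded and \eqref{eq:small} holds. By \eqref{eq:trunc} and Morrey's inequality, $\|k\|_\infty\le C\rho^{1+2/p}$. Therefore $|e^{(\phi-t)_+G}-1|\le C\rho^{2/p}$ for $\rho/2\le r\le\rho$. The function $(\phi-t)_+$ is continuous and vanishes for $r=\rho$, so it is at most $C\rho^{2/p}$ on this annulus. Summing over dyadic radii gives the upper bound in \eqref{eq:max}. The lower bound follows on replacing $(\phi,G)$ by $(-\phi,-G)$.
\end{proof}

\begin{prop}\label{prop:C1}
Every $\cR$-minimizing solution $\ud$ is smooth off the points $\bar x_j$, is of class $C^1$, and has a nowhere vanishing gradient. The matrices $A_j=\nabla\ud(\bar x_j)$ are invertible, and $\nabla\ud=A_j+O^*(r^\sigma)$ at $\bar x_j$ for some $\sigma>0$. Furthermore,
\begin{equation}\label{eq:omega}
	g:=-\Div Df(\nabla\ud)+\varepsilon(\ud-u_0)=\omega\,\nabla I_2(\ud)
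\end{equation}
with a scalar function $\omega$ that lies in $L^s$ for some $s>1$, and $\cR'(\ud)h=\int g\cdot h$ for all $h\in H^1$.
\end{prop}
\begin{proof}
Near a point $x$ other than the $\bar x_j$, Lemma \ref{lem:structure} lets us choose a chart $\hat Y$ around $\ud(x)$ with $I_2(\hat Y(z))=z_1$. The exact solutions near $\ud$ are locally the maps $\hat Y(I_1,\varphi)$ with $\varphi$ arbitrary. Lemma \ref{lem:scalar} applies with $\hat A=\partial_1\hat Y\otimes\nabla I_1$ and $X=\partial_2\hat Y$. So $\ud$ is smooth there, its gradient is not zero, and $X\cdot g=0$. This is \eqref{eq:omega}.

Near $\bar x_j$, formula \eqref{eq:param} gives
\begin{equation}\label{eq:grad}
	\nabla\ud=DY(e^{\phi G}Z)\,e^{\phi G}\,(\nabla Z+GZ\otimes\nabla\phi).
\end{equation}
By Lemma \ref{lem:max}, Lemma \ref{lem:scalar} applies to $\phi(\rho\,\cdot)$ on a fixed annulus, uniformly in $\rho$. Hence $\phi=O^*(1)$. The Euler--Lagrange equation is $-X\cdot g=0$ with $X=DY(e^{\phi G}Z)Ge^{\phi G}Z$. Since $Z/r$ is smooth in $(r,\vartheta)$ up to $r=0$, it has the form
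\begin{equation}\label{eq:F}
	\cF(r,\vartheta,\phi,\partial\phi,\partial^2\phi)=0,
\end{equation}
where $\cF$ is smooth up to $r=0$, affine in $\partial^2\phi$, and elliptic. For constant $\phi$ the map \eqref{eq:param} is smooth and $X=O(r)$. Therefore
\begin{equation}\label{eq:const}
	\cF(0,\vartheta,t,0,0)=0\quad\text{for all }t.
\end{equation}
So $\phi$ solves a linear uniformly elliptic equation on the cylinder,
\begin{equation}\label{eq:lin}
	b_2\cdot\partial^2\phi+b_1\cdot\partial\phi=rb_0,\qquad b_0,b_1,b_2=O^*(1).
\end{equation}
Apply Harnack's inequality \cite{GilTru01} along $\partial B_{\rho/2}$ to $\sup_{B_\rho}\phi-\phi$ and to $\phi-\inf_{B_\rho}\phi$, and add the results. This gives $\osc_{\partial B_{\rho/2}}\phi\le\tau\osc_{B_\rho}\phi+C\rho$ with a fixed $\tau<1$. By \eqref{eq:max},
$$
	\osc_{B_{\rho/2}}\phi\le\tau\osc_{B_\rho}\phi+C\rho^{2/p}.
$$
Hence $\phi$ has a limit $\phi(0)$, and $\phi-\phi(0)=O(r^\sigma)$ for some $\sigma\in(0,1)$. Schauder estimates for \eqref{eq:lin} improve this to $O^*(r^\sigma)$.

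The claims on $\nabla\ud$ now follow from \eqref{eq:grad}. We get $g=O(r^{\sigma-1})$, so $g\in L^2$. Since $|\nabla I_2(\ud)|\sim r$, we also get $\omega=O(r^{\sigma-2})$. Finally, $Df(\nabla\ud)$ is bounded, so integration by parts produces no terms at the points $\bar x_j$.
\end{proof}

\begin{rmk}\label{rmk:uniform}
The constants in these proofs depend on the solution only through its $W^{1,p}$ norm, the size of $\phi$ on one fixed circle, and, away from the $\bar x_j$, its distance from the $\bar y_j$. Up to the level of $C^{2,\sigma}$ estimates they depend on $u_0$ only through its $C^1$ norm.

Suppose therefore that $\psi_n\to\psi$ in $C^\infty$, $\varepsilon_n\to\varepsilon$ and $u_{0,n}\to u_0$ in $C^1$, and that corresponding minimizing solutions $u_n$ converge uniformly to $\ud$. Then the estimates are uniform in $n$. Consequently $u_n\to\ud$ in $C^1$ and $\omega_n\to\omega$ in some $L^s$ with $s>1$. Also $\phi_n\to\phi$ uniformly, with the appropriate choice of the multiple of $2\pi$ at an extremum.
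\end{rmk}

\begin{dfn}\label{dfn:mu}
Let $V_j=JD^2I_2(\bar y_j)A_j$ and $L_j=\Div(a_j\nabla\,\cdot)$, where
$$
	a_j(x)\xi\cdot\xi=D^2f(A_j)[V_jx\otimes\xi,V_jx\otimes\xi].
$$
Let $\mu_j$ be the smaller of $1$ and the least positive real part of an exponent of $L_j$. Put $\mu=\min_j\mu_j\in(0,1]$. We call $\ud$ \emph{singular} if $\mu<1$ and $\ud\notin C^{1,\nu}$ for every $\nu>\mu$.
\end{dfn}

\begin{thm}\label{thm:reg}
Let $\ud$ be any $\cR$-minimizing solution.
\begin{enumerate}
	\item For every $\nu\in(0,\mu)$ we have $\ud\in C^{1,\nu}$, and $g=O^*(r^{\nu-1})$ at each $\bar x_j$.
	\item If $\ud$ is singular, there is an integer $m\ge0$ with the following property. For $N(r)=r^\mu|\log r|^m$ we have $g=O^*(N(r)/r)$ at each $\bar x_j$, and at one of these points
	\begin{equation}\label{eq:glower}
		\int_{B_{2\rho}\setminus B_\rho}|g|^2\,dx\ge cN(\rho)^2\quad\text{for all small }\rho .
	\end{equation}
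	Here $m=0$ unless some $L_j$ annihilates a power sum of order $\mu$ that contains a logarithm.
\end{enumerate}
\end{thm}
\begin{proof}
Replace $Z$ by $e^{\phi(0)G}Z$, so that $\phi(0)=0$. Put $V=DY(0)G\nabla Z(0)$ and $\sC=D^2f(A_j)$. Since $JD^2\Theta$ is a multiple of $G$, the matrix $V$ is a nonzero multiple of $V_j$. Setting $r=0$ in $\cF$ amounts to replacing $Y,Z$ by their linear parts and $\varepsilon$ by zero. The linearization of $\cF(0,\cdot)$ at $\phi=0$ is therefore
\begin{equation}\label{eq:L}
	L\varphi=Vx\cdot\Div\big(\sC\nabla(\varphi Vx)\big).
\end{equation}
The product rule and the symmetry of $\sC$ show that $L$ is a positive multiple of $L_j$.

If $\phi=O^*(r^\sigma)$ with $0<\sigma<\mu_j$, then Taylor's formula in \eqref{eq:F} gives $L\phi=O^*(r+r^{2\sigma})$. By Lemma \ref{lem:kon}, $\phi=O^*(r^\nu)$ for all $\nu<\min\{2\sigma,\mu_j\}$. Finitely many repetitions give this for all $\nu<\mu_j$, and item 1 follows.

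Now let $\mu_j=\mu<1$. One more application of Lemma \ref{lem:kon} gives $\phi=\Phi_j+O^*(r^\nu)$ for some $\nu>\mu$, where $\Phi_j$ is a power sum of order $\mu$. Taking $\nu<\min\{1,2\mu\}$, we obtain
\begin{align*}
	\ud&=\bar y_j+A_jx+\Phi_jVx+O^*(r^{1+\nu}),\\
	g&=-\Div\big(\sC\nabla(\Phi_jVx)\big)+O^*(r^{\nu-1}).
\end{align*}
If $\ud$ is singular, then some $\Phi_j$ is not zero. By Lemma \ref{lem:liouville}, the corresponding leading term of $g$ is a nonzero power sum of order $\mu-1$. Let $m$ be the highest power of the logarithm in these leading terms, and apply \eqref{eq:size}.
\end{proof}

\section{Convergence rates}\label{sec:rates}
Proposition \ref{prop:C1} provides a Lagrange multiplier $\omega$ for the constraint \eqref{eq:ip}. The Lagrangian
$$
	\cL(u)=\cR(u)-\int_\Omega\omega\res(u)\,dx
$$
is stationary at $\ud$. Its second variation is
$$
	Q(h)=\int_\Omega D^2f(\nabla\ud)[\nabla h,\nabla h]+\varepsilon|h|^2-\omega\,D^2I_2(\ud)[h,h]\,dx .
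$$
It is continuous on $H^1$, because $H^1$ embeds in every $L^s$ with $s<\infty$.

\begin{dfn}
We call $\ud$ \emph{nondegenerate} if it is the only $\cR$-minimizing solution and $Q(h)>0$ for all $h\in H^1\setminus\{0\}$ with $\nabla I_2(\ud)\cdot h=0$.
\end{dfn}

The inequality $Q(h)\ge0$ for these $h$ is automatic, and nondegeneracy is generic. Both facts are proved in Section \ref{sec:generic}. The next lemma follows the usual pattern of second-order sufficiency proofs, compare \cite{BonSha00,GraMen09}. It replaces the restriction on the nonlinearity in \cite{KirSch18}.

\begin{lem}\label{lem:growth}
Let $\ud$ be nondegenerate. There are $\eta,c,C>0$ such that every $u=\ud+h\in U$ with $\|h\|_\infty\le\eta$ satisfies
\begin{equation}\label{eq:growth}
	cE(h)\le\cL(u)-\cL(\ud)+C\|\res(u)\|_1^2 .
\end{equation}
In the situation of Remark \ref{rmk:uniform}, this also holds for the $n$-th problem at $u_n$, with constants independent of $n$ for large $n$.
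\end{lem}
\begin{proof}
We prove the second statement, which contains the first. If it fails, then along a subsequence there are $h_n\ne0$ with $\|h_n\|_\infty\to0$ and $C_n\to\infty$ such that
\begin{equation}\label{eq:contra}
	\cL_n(u_n+h_n)-\cL_n(u_n)+C_n\|\res_n\|_1^2\le o(t_n^2),\qquad t_n^2=E(h_n).
\end{equation}
Here $\res_n=K(u_n+h_n)-K(u_n)$. We may assume that $k_n=h_n/t_n$ converges to some $k$, weakly in $H^1$ and strongly in each $L^s$ with $s<\infty$. By \eqref{eq:D} and \eqref{eq:omega}, the difference of the Lagrangians in \eqref{eq:contra} equals
$$
	D_n+\int P_n\det\nabla h_n-\int\omega_n\big(\res_n-\nabla I_2(u_n)\cdot h_n\big),
$$
where $D_n\ge0$ is the Bregman distance of $u_n+h_n$ from $u_n$.

Divide by $t_n^2$. The determinants $\det\nabla k_n$ are bounded in $L^1$ and converge to $\det\nabla k$ as distributions. The functions $P_n$ converge uniformly to the continuous function $P$. So the first integral tends to $\int P\det\nabla k$. By Taylor's formula, the second tends to $\frac12\int\omega D^2I_2(\ud)[k,k]$. Moreover, $\res_n/t_n\to\nabla I_2(\ud)\cdot k$ in $L^1$. Thus \eqref{eq:contra} implies $\nabla I_2(\ud)\cdot k=0$ and
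\begin{equation}\label{eq:limsup}
	\limsup\frac{D_n}{t_n^2}\le\int\tfrac12\omega D^2I_2(\ud)[k,k]-P\det\nabla k .
\end{equation}
By \eqref{eq:DE} we have $1\le C(D_n/t_n^2+\|k_n\|_2^2)$. Hence $k\ne0$, and so $t_n=\|h_n\|_2/\|k_n\|_2\to0$.

Let $\chi_n$ be the indicator function of $\{|\nabla h_n|\le t_n^{1/2}\}$. The complement of this set has measure at most $t_n$, so $\chi_n\nabla k_n\rightharpoonup\nabla k$ in $L^2$. The gradient part of the integrand of $D_n$ is nonnegative by \eqref{eq:poly}. For small $H=\nabla h_n$ it equals
$$
	\tfrac12D^2f(\nabla u_n)[H,H]-P_n\det H+o(|H|^2),
$$
and this quadratic form is nonnegative too. We discard the set where $\chi_n=0$ and use weak lower semicontinuity to get
$$
	\liminf\frac{D_n}{t_n^2}\ge\int\tfrac12D^2f(\nabla\ud)[\nabla k,\nabla k]-P\det\nabla k+\tfrac\varepsilon2|k|^2 .
$$
With \eqref{eq:limsup} this gives $Q(k)\le0$, a contradiction.
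\end{proof}

If $\omega$ is not in $L^{q'}$, where $q'=q/(q-1)$, we split it at distance $\rho$ from the critical points. This is in the spirit of approximate source conditions \cite{Hof06}.

\begin{lem}\label{lem:vi}
Let $\ud$ be nondegenerate. Suppose that $g=O(N(r)/r)$ at each $\bar x_j$, where $N(r)=r^\nu|\log r|^m$ and $0<\nu<2/q$. Then for all small $\rho$ and all $u=\ud+h$ with $\|h\|_\infty\le\eta$,
\begin{equation}\label{eq:vi}
	cE(h)\le\cR(u)-\cR(\ud)+CN(\rho)\big(\rho^{-2/q}\|\res(u)\|_q+\rho\|\nabla h\|_2\big).
\end{equation}
\end{lem}
\begin{proof}
We have $\|\res(u)\|_1^2\le C\|\res(u)\|_q$ and $N(\rho)\rho^{-2/q}\ge1$. By Lemma \ref{lem:growth}, it remains to estimate $\int|\omega\res(u)|$. Since $|\omega|\le CN(r)/r^2$ and $\nu<2/q$, the $L^{q'}$ norm of $\omega$ outside the discs $B_\rho(\bar x_j)$ is at most $CN(\rho)\rho^{-2/q}$.

On one such disc, $|\omega\res(u)|\le|g||h|+C|\omega||h|^2$. The integral of the last term is $o(1)\|h\|_{H^1}^2$ as $\rho\to0$. Let $\bar h$ be the mean of $h$ over the disc. From $\|g\|_{L^2(B_\rho)}\le CN(\rho)$ and Poincar\'e's inequality,
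$$
	\int_{B_\rho}|g||h|\le C\rho N(\rho)\big(\|\nabla h\|_2+|\bar h|\big).
$$
Now $\nabla I_2(\ud)=D^2I_2(\bar y_j)A_jx+o(r)$, and this matrix is invertible. Hence
\begin{align*}
	\rho|\bar h|&\le\frac C{\rho^2}\int_{B_\rho}|\nabla I_2(\ud)\cdot\bar h|
	\le\frac C{\rho^2}\int_{B_\rho}|\res(u)|+\rho|h-\bar h|+|h|^2\\
	&\le C\big(\rho^{-2/q}\|\res(u)\|_q+\rho\|\nabla h\|_2+\rho^{-\nu/2}\|h\|_{H^1}^2\big).
\end{align*}
The last step uses $H^1\subset L^{8/\nu}$. As $N(\rho)\rho^{-\nu/2}\to0$, all terms containing $\|h\|_{H^1}^2$ are absorbed by the left side of \eqref{eq:growth}.
\end{proof}

We can now state the main result. Recall $\theta$ from \eqref{eq:theta}. We always have $\theta>q/(q+1)$, and $\theta<1$ exactly when $q\mu<2$. We say that \emph{the rate $e(\delta)$ is attained} if, for $\alpha\sim\delta^q/e(\delta)$, all data with $\|I_1^\delta-I_1\|_q\le\delta$ and all minimizers $u_\alpha^\delta$,
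$$
	D(u_\alpha^\delta)+E(u_\alpha^\delta-\ud)=O(e(\delta))\quad\text{and}\quad\|K(u_\alpha^\delta)-I_1^\delta\|_q=O(\delta).
$$

\begin{thm}\label{thm:main}
Let $\ud$ be nondegenerate.
\begin{enumerate}
	\item If $q\mu>2$, the source condition \eqref{eq:sc} holds and the rate $\delta$ is attained.
	\item The rate $\delta^{\theta'}$ is attained whenever $q/(q+1)\le\theta'<\min\{\theta,1\}$.
	\item If $\ud$ is singular and $q\mu\le2$, then \eqref{eq:sc} fails. It also fails with any other $W_{\mathrm{poly}}$-subgradient in place of $w$.
	\item If $\ud$ is singular and $q\mu<2$, then the rate
	$$
		e(\delta)=\delta^\theta|\log\delta|^{m(2-\theta)}
	$$
	is attained, with $m$ from Theorem \ref{thm:reg}. Conversely, there is $c>0$ such that for every small $\delta$ some smooth image $I_1^\delta$ with $\|I_1^\delta-I_1\|_q\le\delta$ satisfies
	$$
		\min\big\{D(u_\alpha^\delta),\|u_\alpha^\delta-\ud\|_{H^1}^2\big\}\ge c\,e(\delta)
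	$$
	for all $\alpha>0$ and all minimizers $u_\alpha^\delta$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: upper bounds.} For $N$ as in Lemma \ref{lem:vi}, with $\nu\le\mu$, put
$$
	\Delta(\rho)=\rho^2N(\rho)^2,\qquad d(\rho)=\rho^{2+2/q}N(\rho),\qquad\alpha(\rho)=d(\rho)^q/\Delta(\rho).
$$
These functions are increasing for small $\rho$ and tend to zero with $\rho$. Let $\delta\le d=d(\rho)$ and $\alpha\sim\alpha(\rho)$. Let $u=\ud+h$ be a minimizer and $s=\|K(u)-I_1^\delta\|_q/d$. Comparison with $\ud$ gives
$$
	\cR(u)-\cR(\ud)\le(1-s^q)\,d^q/\alpha .
$$
By Lemma \ref{lem:basic}, $\|h\|_\infty\le\eta$ once $\rho$ is small. Then \eqref{eq:vi} and Young's inequality give $E(h)+\Delta s^q\le C\Delta(1+s)$. Since $q>1$,
\begin{equation}\label{eq:upper}
	\|K(u)-I_1^\delta\|_q\le Cd(\rho),\qquad E(h)\le C\Delta(\rho).
\end{equation}
Choose $\rho$ with $d(\rho)=\delta$. For $N=r^\mu|\log r|^m$ we have $\Delta(\rho)\sim e(\delta)$. With \eqref{eq:DE} this is the upper bound in item 4. The choices $N=r^\nu$ with $0\le\nu<\min\{\mu,2/q\}$ give item 2. The value $\nu=0$ is allowed because \eqref{eq:vi} stays true when $N$ is increased.

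\emph{Step 2: the source condition.} If $q\mu>2$, then $\omega\in L^{q'}$ by Theorem \ref{thm:reg}. For $\|h\|_\infty\le\eta$, Lemma \ref{lem:growth} gives
$$
	cE(h)\le\cR(u)-\cR(\ud)+C\|\res(u)\|_q .
$$
By \eqref{eq:D} and \eqref{eq:DE}, this implies \eqref{eq:sc} for these $u$. By Lemma \ref{lem:basic}, they include the required sublevel set if $\bar\alpha$ and $\bar\eta$ are small. The computation of Step 1 with $\Delta=d=\delta$ completes item 1.

Conversely, \eqref{eq:sc} for any subgradient implies $\cR(\ud)-\cR(u)\le\beta_2\|\res(u)\|_q$. Take $u=\ud+tk$ with $k$ smooth, and let $t\to0$ from both sides. This gives
$$
	\Big|\int\omega\,\nabla I_2(\ud)\cdot k\Big|\le\beta_2\|\nabla I_2(\ud)\cdot k\|_q,
$$
which is the range condition of \cite{KirSch18}. Every smooth function supported away from the $\bar x_j$ has the form $\nabla I_2(\ud)\cdot k$, so $\omega\in L^{q'}$. If $\ud$ is singular, the two bounds in Theorem \ref{thm:reg}(2) show that $|\omega|\ge cN(\rho)/\rho^2$ on a fixed fraction of $B_{2\rho}\setminus B_\rho$. The $L^{q'}$ norm of $\omega$ on this annulus is thus at least $cN(\rho)\rho^{-2/q}$. For $q\mu\le2$ this does not tend to zero, which proves item 3.

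\emph{Step 3: choice of the noise.} We turn to the lower bound in item 4 and work at a point where \eqref{eq:glower} holds. Let $\chi\ge0$ be smooth, equal to one on $B_2\setminus B_1$, and supported in $B_3\setminus B_{1/2}$. The field $k_\rho=-\rho^2\chi(\cdot/\rho)g$ satisfies
$$
	|k_\rho|+\rho|\nabla k_\rho|\le C\rho N(\rho),\qquad\cR'(\ud)k_\rho\le-c\Delta(\rho).
$$
Hence there are $c_1,C_1>0$ such that, for all small $\tau>0$ and all small $\rho$,
\begin{equation}\label{eq:comp}
	\cR(\ud+\tau k_\rho)\le\cR(\ud)-c_1\tau\Delta(\rho),\qquad\|\res(\ud+\tau k_\rho)\|_q\le C_1\tau d(\rho).
\end{equation}
Fix $\tau$ so small that, in addition, $C_1\tau\le1$ and $(2C_1\tau)^q\le c_1\tau/2$. Define $\rho_0$ by $\delta=C_1\tau d(\rho_0)$ and set
$$
	I_1^\delta=K(\ud+\tau k_{\rho_0}).
$$
This image is smooth, its distance from $I_1$ is at most $\delta$, and $\Delta(\rho_0)\sim e(\delta)$.

\emph{Step 4: lower bound.} Let $\bar\rho$ be a small constant, chosen below. Let $u=\ud+h$ be a minimizer for some $\alpha\le\alpha(\bar\rho)$. Put $\rho=\rho_0$ if $\alpha\le\alpha(\rho_0)$, and otherwise define $\rho$ by $\alpha(\rho)=\alpha$. We claim that
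\begin{equation}\label{eq:gain}
	\cR(u)\le\cR(\ud)-\tfrac12c_1\tau\Delta(\rho),\qquad\|\res(u)\|_q\le Cd(\rho).
\end{equation}
For the first inequality, compare $u$ with $\ud+\tau k_\rho$. The data term of this competitor is zero in the first case. In the second it is at most $(2C_1\tau d(\rho))^q\le\frac12c_1\tau\alpha\Delta(\rho)$. The second inequality follows from \eqref{eq:upper} and the monotonicity in Lemma \ref{lem:basic}.

If $\bar\rho$ is small, \eqref{eq:gain} implies $\|h\|_\infty\le\eta$. Apply \eqref{eq:vi} with radius $\Lambda\rho$, where $\Lambda>1$. Using \eqref{eq:gain} and $N(\Lambda\rho)\le\Lambda^\mu N(\rho)$, we get
$$
	\tfrac12c_1\tau\Delta(\rho)\le C\Lambda^{\mu-2/q}\Delta(\rho)+C\Lambda^{1+\mu}\Delta(\rho)^{1/2}\|\nabla h\|_2 .
$$
Since $\mu<2/q$, we can fix $\Lambda$ so large that the first term on the right is absorbed. We then fix $\bar\rho$ so small that $\Lambda\bar\rho$ is admissible in \eqref{eq:vi}. It follows that $\|\nabla h\|_2^2\ge c\Delta(\rho)\ge c\Delta(\rho_0)$. By \eqref{eq:DE}, this is the assertion.

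Finally, let $\alpha>\alpha(\bar\rho)$. By monotonicity and \eqref{eq:gain}, $\cR(\ud)-\cR(u)$ is bounded below by a positive constant. On the other hand,
$$
	\cR(\ud)-\cR(u)\le w(\ud)-w(u)\le C\big(\varepsilon\|h\|_2+\|\nabla h\|_2+\|\nabla h\|_2^2\big).
$$
So $D(u)$ and $\|h\|_{H^1}$ are bounded below by a positive constant.
\end{proof}

\begin{rmk}
It is not necessary to know $\mu$ in order to recognize a good parameter. Any minimizer with $\delta\le\|K(u)-I_1^\delta\|_q\le C\delta$ satisfies $\cR(u)\le\cR(\ud)$. Inequality \eqref{eq:vi}, or its counterpart in Step 2, then gives the upper bounds of Theorem \ref{thm:main} for this minimizer.
\end{rmk}

\section{Generic registration problems}\label{sec:generic}
It remains to show that nondegenerate and singular solutions are the rule. We give the smooth diffeomorphisms $\psi\in U$ the $C^\infty$ topology, in which they form a Baire space. The integrand $f$ and the image $I_2$ are fixed.

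\begin{thm}\label{thm:generic}
\begin{enumerate}
	\item For every $\psi$, the pairs $(\varepsilon,u_0)$ for which $\ud$ is nondegenerate are open and dense among all pairs with $\varepsilon>0$. Here the smooth priors $u_0$ carry the $C^1$ topology.
	\item For every $(\varepsilon,u_0)$, the set $\cO$ of those $\psi$ for which $\ud$ is nondegenerate is open. On $\cO$ the map $\psi\mapsto\ud$ is continuous into $C^1$. If $\varepsilon=0$ or $u_0=\id$, then $\id\in\cO$.
	\item For $\nu\le1$ the set $\cO_\nu=\{\psi\in\cO:\mu<\nu\}$ is open. The solution $\ud$ is singular for all $\psi$ in a residual subset of $\cO_1$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: openness.} Let the data of a sequence of problems converge, as in item 1 or 2, to data with a nondegenerate solution $\ud$. The maps $\ud\circ\psi^{-1}\circ\psi_n$ are exact solutions of the $n$-th problems, and they converge to $\ud$ in $C^1$. By lower semicontinuity and uniqueness, any minimizing solutions $u_n$ converge uniformly to $\ud$. So Remark \ref{rmk:uniform} and Lemma \ref{lem:growth} apply.

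Inequality \eqref{eq:growth}, applied to the difference of two minimizing solutions, gives uniqueness for large $n$. Applied to $h=tk$ with $k$ smooth and $t\to0$, it gives
$$
	\tfrac12Q_n(k)+C\|\nabla I_2(u_n)\cdot k\|_1^2\ge c\|k\|_{H^1}^2 .
$$
This extends to $k\in H^1$, so $u_n$ is nondegenerate. The matrices $A_j$ depend continuously on $\psi\in\cO$, so $\cO_\nu$ is open by Lemma \ref{lem:kon}(3).

Now let $\psi=\id$, with $\varepsilon=0$ or $u_0=\id$. By \eqref{eq:poly}, $\cR(\id+h)\ge\cR(\id)+c\|\nabla h\|_2^2$. A minimizing solution is thus a translation, and it fixes $\bar y_j$ by Lemma \ref{lem:structure}. Hence $\ud=\id$, $\omega=0$ and $Q(h)\ge c\|\nabla h\|_2^2$. A constant $h$ with $\nabla I_2\cdot h=0$ vanishes, since $D^2I_2(\bar y_j)$ is invertible. Therefore $\id\in\cO$.

\emph{Step 2: density.} Let $\ud$ be any minimizing solution. We first show that $Q(h)\ge0$ if $h\in H^1$ and $\nabla I_2(\ud)\cdot h=0$. Truncate the length of $h$, multiply by logarithmic cut-off functions at the $\bar x_j$, and mollify the remaining scalar factor. This approximates $h$ in $H^1$ by fields $\varphi J\nabla I_2(\ud)$, with $\varphi$ smooth and supported away from the $\bar x_j$. If $\Xi_t$ is the flow of $J\nabla I_2$, then $\Xi_{t\varphi}(\ud)$ is a curve of exact solutions tangent to such a field. Along it $\cL=\cR$, so $Q\ge0$ on these fields, and hence on $h$.

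For $s>0$, the functional $\cR+\frac s2\|\cdot-\ud\|_2^2$ has $\ud$ as its only minimizing solution. The multiplier is the same, and the second variation is $Q+s\|\cdot\|_2^2$. Up to a constant, this functional belongs to the pair
$$
	\Big(\varepsilon+s,\ \frac{\varepsilon u_0+s\ud}{\varepsilon+s}\Big).
$$
This prior is of class $C^1$, and Step 1 did not use smoothness of the limiting prior. So all smooth priors sufficiently close to it in $C^1$ give nondegenerate problems. Letting $s\to0$ proves item 1.

\emph{Step 3: a perturbation of the image.} For rational $\nu\in(0,1)$ and $n\in\mathbb{N}$, let $\mathcal Z_{\nu,n}$ be the set of $\psi\in\cO_\nu$ with $\|\nabla\ud\|_{C^{0,\nu}}\le n$. It is relatively closed in $\cO_\nu$. Every $\psi\in\cO_1$ with a nonsingular solution lies in one of these sets. It thus suffices to show that they have no interior points.

Suppose that $\psi$ is an interior point of $\mathcal Z_{\nu,n}$. Choose $j$ with $\mu_j<\nu$, and use the normalization and notation of \eqref{eq:L}. We test with a dual singular function, as in the coefficient formulas of \cite{KozMazRos97}. By Lemma \ref{lem:kon}(3), $L\Phi^*=0$ for some $\Phi^*\ne0$ that is homogeneous of a degree with real part $-2-\mu_j$. By Lemma \ref{lem:liouville}, $\Div(\sC\nabla(\Phi^*Vx))$ does not vanish identically. So there is $k\in C_c^\infty(\R^2\setminus\{0\},\R^2)$ with
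\begin{equation}\label{eq:pair}
	\int\Gamma\,\Phi^*\,dx\ne0,\qquad\text{where }\Gamma=Vx\cdot\Div\big(\sC\nabla(DY(0)k)\big).
\end{equation}

Replace $Z$ by $\tilde Z=Z+s\rho\,k(\cdot/\rho)$. For small $\rho$ and $s$ this defines a diffeomorphism $\tilde\psi$, whose minimizing solution is $\tilde u=Y(e^{\tilde\phi G}\tilde Z)$ near the origin. Choose $s=s(\rho)\in(0,\rho]$ so small that $\tilde\psi\in\mathcal Z_{\nu,n}$, that $|\tilde\phi(0)|\le\rho$, and that $\tilde\psi\to\psi$ as $\rho\to0$. The bound defining $\mathcal Z_{\nu,n}$ gives $|(e^{\tilde\phi G}-e^{\tilde\phi(0)G})\tilde Z|\le Cr^{1+\nu}$. With Schauder estimates for \eqref{eq:lin} we get, uniformly in $\rho$,
\begin{equation}\label{eq:decay}
	|\partial^i\phi|+|\partial^i(\tilde\phi-\tilde\phi(0))|\le Cr^\nu,\qquad i\le2 .
\end{equation}

Let $\hat u=Y(e^{\phi G}\tilde Z)$, extended by $\ud$. This is an exact solution for $\tilde\psi$, and $\|\hat u-\ud\|_{C^1}\le Cs$. As $K(\hat u)=K(\tilde u)$, the unperturbed Lagrangian satisfies
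$$
	\cL(\tilde u)\le\cL(\hat u)\le\cL(\ud)+Cs^2 .
$$
Lemma \ref{lem:growth} gives $\|\tilde u-\ud\|_{H^1}\le Cs$. Hence $z=(\tilde\phi-\phi)/s$ is bounded in $H^1$ on every fixed small annulus as $\rho\to0$.

\emph{Step 4: blow-up.} The function $\cF$ in \eqref{eq:F} also depends smoothly on $(\tilde Z-Z)/r$ and its first two $\partial$-derivatives. These are $O(s)$ and are supported where $r\sim\rho$. Subtract the equations for $\tilde\phi$ and $\phi$, and use the mean value theorem together with \eqref{eq:decay}. The result is
\begin{equation}\label{eq:z}
\begin{aligned}
	|Lz+\Gamma(\cdot/\rho)|\le{}&Cr^\nu|z|+C(r^\nu+\rho)\big(|\partial z|+|\partial^2z|\big)\\
	&+C\rho^\nu\mathbf 1_{\operatorname{supp}k}(\cdot/\rho).
\end{aligned}
\end{equation}
There is no term $\rho|z|$, because $\partial_\phi\cF(0,\vartheta,t,0,0)=0$ for all $t$ by \eqref{eq:const}.

Choose $0<\tau_1<\mu_j<\tau_2<\nu$, where $\tau_1,\tau_2$ are not real parts of exponents, and let $\tau$ be either of them. Let $\chi$ be a cut-off function equal to one on $B_{R/2}$ and supported in $B_R$. Put $\zeta=\chi z-z(0)$. Then $\|\zeta\|_{2,\tau}$ is finite by \eqref{eq:decay}. Since $\zeta=-z(0)$ outside $B_R$, we have $|z(0)|\le CR^\tau\|\zeta\|_{0,\tau}$. Hence $\|r^\nu\chi z\|_{0,\tau}\le CR^\nu\|\zeta\|_{0,\tau}$. Now Lemma \ref{lem:kon}(1) and \eqref{eq:z} yield
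$$
	\|\zeta\|_{2,\tau}\le C(R^\nu+\rho)\|\zeta\|_{2,\tau}+C\rho^{-\tau}+C_R .
$$
The constant $C_R$ accounts for the derivatives of $\chi$, through the $H^1$ bound of Step 3. Fixing $R$ small, we conclude that $\|\zeta\|_{2,\tau}+|z(0)|\le C\rho^{-\tau}$.

The functions $\zeta(\rho\,\cdot)$ are therefore bounded in both norms $\|\cdot\|_{2,\tau_1}$ and $\|\cdot\|_{2,\tau_2}$. Let $\zeta_0$ be a weak limit as $\rho\to0$. Since $\rho^\nu z(0)\to0$, estimate \eqref{eq:z} gives $L\zeta_0=-\Gamma$. The two weighted bounds make $r^{-\mu_j}\partial^i\zeta_0$ integrable with respect to $d\vartheta\,dr/r$ for $i\le2$. We may thus integrate by parts:
$$
	\int\Gamma\,\Phi^*\,dx=-\int\zeta_0\,L\Phi^*\,dx=0 .
$$
This contradicts \eqref{eq:pair}.
\end{proof}

For least squares matching with an isotropic energy we obtain a statement with no hypothesis on $\ud$.

\begin{cor}\label{cor:iso}
Let $q=2$ and $\varepsilon=0$, and suppose that $f(RAR^\top)=f(A)$ for all $R\in O(2)$. For every $I_2$ there is a neighbourhood of $\psi=\id$ on which the rate $\delta^{2/3}$ is attained. On a residual subset of this neighbourhood the source condition \eqref{eq:sc} fails, and Theorem \ref{thm:main}(4) holds with
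$$
	\theta=\frac{2+2\mu}{3+\mu}\in\Big(\frac23,1\Big).
$$
For each such $f$, values of $\theta$ arbitrarily close to $2/3$ occur for suitable images.
\end{cor}
\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:generic}, it suffices to show that at $\psi=\id$ we always have $\mu<1$, and that $\mu$ can be arbitrarily small. By invariance and \eqref{eq:LH},
$$
	D^2f(\mathrm{Id})[z\otimes\xi,z\otimes\xi]=c\big(|z|^2|\xi|^2+\kappa(z\cdot\xi)^2\big),\qquad c>0,\quad\kappa>-1 .
$$
A Morse function on the torus has a saddle. In suitable orthonormal coordinates its Hessian there is a multiple of $\operatorname{diag}(1,-b)$ with $0<b\le1$. Up to a positive factor, the operator of Definition \ref{dfn:mu} is
$$
	L\varphi=\Div(|X|^2\nabla\varphi)+\kappa(X\cdot\nabla)^2\varphi,\qquad X=(bx_2,x_1).
$$
For real $\lambda$, let $\Lambda(\lambda)$ be the principal eigenvalue of the problem $L(r^\lambda\Phi)=\Lambda r^\lambda\Phi$ in $\{x_1>0\}$ with zero boundary values. It depends continuously on $\lambda$. The maximum principle gives $\Lambda(0)<0$. Since $Lx_1=(2+\kappa b)x_1$, we have $\Lambda(1)>0$. So $\Lambda$ vanishes at some $\lambda_b\in(0,1)$. The operator commutes with the reflection $x_1\mapsto-x_1$. Odd extension of the eigenfunction therefore shows that $\lambda_b$ is an exponent. Hence $\mu\le\lambda_b<1$.

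Every $b\in(0,1]$ occurs for some image. Let $b\to0$ along a sequence with $\lambda_b\to\lambda_0$, and normalize the positive solutions to equal one at $(1,0)$. By Harnack's inequality and interior estimates, a subsequence converges in $\{x_1>0\}$ to a positive solution $\varphi$ of the equation with $b=0$, homogeneous of degree $\lambda_0$. That equation reads
$$
	\big(\partial_{x_1}^2+(1+\kappa)\partial_{x_2}^2\big)(x_1\varphi)=0 .
$$
A positive homogeneous harmonic function on a half-plane has degree at most one. Hence $\lambda_0=0$.
\end{proof}

\begin{exmp}
Let $f$ be isotropic as above, let $A_j=\mathrm{Id}$, and let $\bar y_j$ be an extremum whose Hessian is a multiple of the identity. Then $L_j$ is a multiple of $\Div(r^2\nabla\,\cdot)+\kappa\partial_\vartheta^2$. Its exponents solve $\lambda(\lambda+2)=(1+\kappa)n^2$ with $n\in\mathbb{Z}$, so
$$
	\mu_j=\min\{1,\sqrt{2+\kappa}-1\}.
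$$
For $f(A)=|A|^4/4+(\det A)^2/2$ we have $\kappa=3/2$ and $\mu_j=\sqrt{7/2}-1$. For $\kappa=0$ we get $\mu_j=\sqrt2-1$, which corresponds to $\theta=2\sqrt2-2$ when $q=2$.
\end{exmp}

\begin{rmk}\label{rmk:barrier}
Corollary \ref{cor:iso} extends to energies that forbid folding. Let $\tilde f_2:\R\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and smooth near $1$. For instance, it may blow up at $0$ and be infinite for negative arguments. Let $\tilde\cR$ be the corresponding functional, with $|D^2f_1(A)|\le C(1+|A|)^{p-2}$.

Define $f_2$ by $f_2''=\chi\tilde f_2''$, with the same value and slope as $\tilde f_2$ at $1$. Here $0\le\chi\le1$ is a cut-off function with small support that equals one near $1$. After adding a constant to both integrands, the resulting $f$ satisfies Assumption \ref{ass}. For $\psi$ near $\id$ we have $\tilde\cR\ge\cR$, with equality on a $C^1$ neighbourhood of $\ud$. Hence $\ud$ is also the only $\tilde\cR$-minimizing solution, and the new Bregman distance is $D+\tilde\cR-\cR$.

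Adding $\tilde\cR(u)-\cR(u)$ to both sides of \eqref{eq:growth} and \eqref{eq:vi} gives these inequalities for $\tilde\cR$, with a left side that controls the new Bregman distance. Apart from them, the proof of Theorem \ref{thm:main} uses only Lemma \ref{lem:basic} and competitors that are $C^1$-close to $\ud$. So its conclusions hold for $\tilde\cR$.
\end{rmk}

\section{Conclusion}
Two questions have been addressed. (i) Does the source condition of polyconvex regularization hold for registration problems that are not rigid? (ii) If it does not, what is the true rate?

For nondegenerate planar problems with periodic Morse images, both answers are governed by the exponent $\mu$ of Definition \ref{dfn:mu}. The source condition holds if $q\mu>2$. For generic images with $\mu<1$ it holds only in that case, and for $q\mu<2$ the exact order is \eqref{eq:theta}. The loss of rate occurs for smooth images. It is caused by their critical points, where the matching of least energy is singular.

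Some cases are not covered. We have not treated domains with boundary, growth exponents $p<4$, or degenerate minimizing solutions. Energies that forbid folding are handled only for small deformations. The lower bound concerns the method \eqref{eq:tik} and says nothing about methods that smooth the data first. In three dimensions an exact solution has two degrees of freedom, so the scalar arguments of Section \ref{sec:reg} are not available.

\end{document}
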